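# A Rank–Capacity Law for Black-Box Prompt Fusion in Additive Vision-Language Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box multi-label recognition scores an image against many prompts and fuses the sorted scores. In experiments, lower ranks outperform the maximum. We determine how much reading further down the ranking can achieve in a geometric model. An image embedding in $\mathbb R^d$ is a sum of object vectors with varying saliences. Prompts are vectors of norm at most one, chosen non-adaptively and possibly at random. There are $N\ge 2d$ classes, the numbers of classes and prompts are polynomial in $d$, and scores carry independent Gaussian noise of standard deviation $c/\sqrt{\log N}$ for a small constant $c$. Capacity is the number of co-occurring objects that can be tolerated in every scene.

We prove that the capacity of the top $j$ scores is $\sqrt{jd}$, up to a factor $d^{o(1)}$, for every $j\le d$. The upper bound holds for all additive encoders, prompt banks and fusion rules. The matching lower bound uses encoders that we construct. For $j\le(d/\log N)^{1/3}$, the $j$-th highest score alone attains this capacity up to logarithmic factors. The maximum and every fixed weighted average are limited to about $\sqrt d$ objects.

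## 1. Introduction

A vision-language model (VLM) such as CLIP [1] compresses an image into one vector, and each prompt reads one inner product with it. When the image contains several objects, each disturbs the scores of the others. A zero-shot method does not know which objects will appear together in the test data, so it should tolerate any combination.

**VLM: Noisy Linear Access to a Sum of Objects.** Miller et al. [2] showed with SPARC that processing black-box scores improves multi-label recognition substantially. They found that the highest compound-prompt score is a poor signal and that a "weakened max" of lower rank is better. They proved that, with enough co-occurring classes, the second max beats the first in a model with a prescribed OR/AND response, conditionally independent labels and an idealized small-noise assumption. That model contains no embedding, so it leaves a larger question open. How much of a frozen embedding can score fusion extract, compared with the best single prompt?

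**Our Approach.** We model the embedding directly and optimize over the encoder, the prompts and the fusion rule. We ask for the largest $k$ such that, among scenes with at most $k$ objects, every positive scene outranks every negative one with probability at least $3/4$.

**A. A Limit on the Top of the Ranking.** For every additive encoder with $N\ge2d$ classes, some object can be imitated by adjusting the saliences of other objects. The imitation changes all scores by only about $\sqrt d/k$. The top $j$ noisy scores cannot detect a change much smaller than $1/\sqrt j$. Hence $k$ is at most about $\sqrt{jd}$.

**B. Reaching the Limit by Sampling.** The interference in a singleton score is a sum of $k$ terms of size about $1/\sqrt d$. It can therefore be estimated from a sample of about $k^2/d$ objects. For small $j$, a suitable random prompt bank makes the $j$-th max perform this estimate and subtract it. For larger $j$, we use a tree of hash tables to sample objects without bias in every scene.

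**Results.** The table assumes $2d\le N\le d^{O(1)}$, at most $N^2$ prompts per class, and noise level $c/\sqrt{\log N}$. Upper bounds hold for every additive encoder, and lower bounds for a suitable one.

| Readout | Capacity |
|---|---|
| Fixed weighted average, including one tuned prompt | less than $\sqrt{2d}+2$ |
| Any rule on a deterministic bank of $j$ prompts | less than $\sqrt{2d}+j+1$ |
| First max | $\sqrt d$, up to logarithms |
| $j$-th max of a random bank, $j\le(d/\log N)^{1/3}$ | $\sqrt{jd}$, up to logarithms |
| Best rule on the top $j$ scores of a random bank, $j\le d$ | $\sqrt{jd}$, up to $d^{o(1)}$ |

### 1.1 Related Work

**Score Fusion.** Order statistics are classical tools for combining classifiers [3]. For VLMs, the closest work is SPARC [2]. Later methods reweight prompts [4] or evaluate logical structure outside the encoder [5]. We know of no earlier bound relating fusion rank to embedding dimension.

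**Linear Readout.** Garg, Kleinberg and Peng [6] proved that reading all $k$-sparse feature vectors with fixed linear probes takes dimension $k^2$, up to logarithms. The first row of the table is essentially their barrier. Our law describes the range from that barrier to the nearly linear capacity of compressed sensing [7], where the whole embedding is read. Other recent guarantees concern linear or thresholded linear decoding, including on random supports [8, 9]. Bamberger, Heckel and Krahmer [10] study the depth needed by a nonlinear decoder. Bangachev et al. [11] study retrieval embeddings that need not be additive.

**Techniques.** Sparsifying a sum by discrepancy rounding is an idea from coreset constructions [12, 13], and we use the Gram–Schmidt walk [14] for it. Lemma 3 is related to anti-concentration for Gaussian maxima [15]. Estimating interference and subtracting it is classical in multiuser detection [16]. Order statistics of linear measurements appear in sketching [17]. Our tree uses the short candidate lists of group testing [18] and Horvitz–Thompson weighting [19].

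## 2. Method

This section describes the construction for the $j$-th max. The construction for larger $j$ is in Sec. 5.6.

*Setup.* An **encoder** is a matrix $A\in\mathbb R^{d\times N}$ whose columns $a_l$ have norm at most one. A **$k$-scene** is a vector $x\in(\{0\}\cup[\frac12,1])^N$ with at most $k$ nonzero entries, called saliences. A **prompt** is a pair $(w,b)$ with $\|w\|_2\le1$ and $b\in\mathbb R$. Its score is

$$s=\langle w,Ax\rangle+b+\sigma g,\qquad g\sim\mathcal N(0,1).\tag{1}$$

Take nearly orthogonal unit vectors $u_1,\dots,u_N\in\mathbb R^{d-1}$ and set $a_l=(u_l,1)/\sqrt2$. Let $G$ be the Gram matrix of the $u_l$ minus the identity, and let $\mu$ bound the absolute values of its entries. The singleton responses are $t=x+Gx$.

> **Algorithm 1: Weakened max for class $i$**
>
> **Input:** rank $j$, scene size $k$.
> 1. Set $\beta=2\mu k$ and $\gamma_l=\mu-G_{il}$ for every $l$.
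> 2. Form the measure $\nu$ of Sec. 2.1, with total mass $M$.
> 3. Draw $m=\lceil jM/(\beta+\frac14)\rceil$ prompts independently from $\nu/M$, once for all images.
> 4. For each image, return the $j$-th highest score $r_j$.

### 2.1 Prompt Generation

The measure $\nu$ has two parts.

- **Target prompts** have $w=(u_i,-\mu)/\sqrt2$ and $b=-\theta/2$, with Lebesgue measure on $\theta\in[-\beta,1]$.
- **Context prompts** for each class $l$ have $w=(u_l,0)/\sqrt2$ and $b=-\theta/2$. The measure on $\theta$ is $\gamma_l$ times the sum of Lebesgue measure on $[\frac14,2]$ and an atom of mass $\frac14$ at $\frac14$.

### 2.2 Debiasing

Up to a factor $\frac12$, the target prompts respond to

$$\Lambda=t_i-\mu\sum_l x_l=x_i-\sum_l\gamma_lx_l.\tag{2}$$

Since $\gamma_l\in[0,2\mu]$, all interference is negative. Say that a prompt *fires* if its score is positive. Object $l$ removes mass $\gamma_lx_l$ from the firing target prompts and adds nearly the same mass of firing context prompts.

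### 2.3 Rank Fusion

The total firing mass is thus close to $\beta+x_i$. We have $r_j>0$ exactly when at least $j$ prompts fire. A count near $j$ has relative fluctuation $1/\sqrt j$, so it reveals the target once $j$ exceeds a large multiple of $(\beta+1)^2$. This threshold is about $k^2/d$.

## 3. Capacity Model of a VLM

Additive structure has been observed in CLIP embeddings of multi-object scenes [20]. In the fits of [2, Table 1], an additive response leaves a fraction $0.267$ of the variance unexplained, against $0.263$ for OR with a static AND bonus. We regard (1) as the score after image-level scale and shift have been removed. The offset $b$ can be applied outside the black box.

A **method** for class $i$ consists of a bank of $m$ prompts and a real-valued fusion rule $f$. Both may depend on a random seed drawn once, independently of the images. A **top-$j$ method** uses only the $j$ highest scores and the indices of their prompts. Examples are the $j$-th max and every weighted sum of the first $j$ order statistics.

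As in [2], a *win* $W$ is the event that a positive image receives a strictly higher fused score than a negative image. An encoder **recognizes $k$-scenes** with a given type of method if every class $i$ has such a method with $\Pr(W)\ge\frac34$ for all $k$-scenes $x^+,x^-$ satisfying $x_i^+>0=x_i^-$.

**Theorem (informal).** *In the regime of the table, the largest $k$ recognizable by top-$j$ methods is $\sqrt{jd}\,d^{\pm o(1)}$ for all $j\le d$. For $j\le(d/\log N)^{1/3}$, the $j$-th max is optimal among them up to logarithms.*

### 3.1 Methodological Implications

In this model, fusion can exceed the capacity of any single tuned prompt by a power of $d$. A larger bank does little for the first max, because bank size enters the upper bound only logarithmically.

The construction also gives a role to prompts about other classes. They measure the interference that the target score suffers. Finally, randomization is necessary for small banks to reach the law: a deterministic bank of $j$ prompts has capacity only $O(j+\sqrt d)$.

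## 4. Conclusions

In the additive model and the regime above, the top $j$ scores support about $\sqrt{jd}$ co-occurring objects.

The results are asymptotic, and their logarithmic gaps do not separate rank one from rank two. The constructions use designed encoders and arbitrary prompt vectors, and we have not tested them on CLIP. The upper bound uses score noise, variable saliences and non-adaptive prompts. We do not know whether the $j$-th max alone remains optimal beyond $j\approx d^{1/3}$.

---

# Supplementary Material

## 5. Theory of the Rank–Capacity Law

### 5.1 Theory Overview

Theorem 1 bounds every top-$j$ method. Theorem 2 analyzes Algorithm 1, and Theorem 3 covers the remaining values of $j$. They are proved in Secs. 5.4–5.6 and combined in Sec. 5.7. Proposition 1 treats deterministic banks.

### 5.2 Preliminaries

**Assumption 1.** Scenes and encoders are as in Sec. 2, with $d\ge2$ and $N\ge2d$.

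**Assumption 2.** Scores follow (1) with $0<\sigma\le1$. The noise is independent across prompts and images, including across repeated copies of a prompt.

**Assumption 3.** The seed is shared by all images and is independent of the scenes and the noise. Scenes may depend on the encoder.

The letters $j,k,m$ denote positive integers. Unnumbered constants $C$ are absolute and may change between lines. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. A random vector $Y$ is *$s$-subgaussian* if $\mathbb Ee^{\langle\theta,Y\rangle}\le e^{s^2\|\theta\|^2/2}$ for all $\theta$. This implies $\mathbb EY=0$.

We use two published results.

**Fact 1** ([14, Theorem 1.3]). *For vectors $v_l$ of norm at most one and numbers $\chi_l^0\in[-1,1]$, there are random signs $\chi_l$ such that $\sum_l(\chi_l-\chi^0_l)v_l$ is $\sqrt{40}$-subgaussian.*

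**Fact 2** (restricted isometry). *There is an absolute constant $C_0$ with the following property. For every $n$, some $U\in\mathbb R^{n\times N}$ with unit columns satisfies*

$$\|U_T^\top U_T-I\|_{\rm op}\le C_0\sqrt{|T|\log N/n}$$

*for every column set $T$ for which the right side is less than one.*

Fact 2 is [7, Theorem 9.2] for a normalized random sign matrix, applied with failure probability $2^{-s-1}$ at each size $s$.

### 5.3 Formal Theorem Statements

All statements are under Assumptions 1–3.

**Theorem 1.** *For every encoder and every $k$, there are a class $i$ and distributions $\mathcal D^+,\mathcal D^-$ on $k$-scenes with and without $i$ such that the following holds. For independent $x^\pm\sim\mathcal D^\pm$, every top-$j$ method with $m\ge j$ prompts has*

$$\Pr(W)\le0.51+\frac{C\sqrt{jd}\,\log(em)}{\sigma k}.\tag{3}$$

These distributions do not depend on the method. The left side of (3) is its expected area under the ROC curve, with ties counted as losses.

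**Theorem 2.** *There is an absolute constant $c>0$ such that, if $\sigma\le c/\sqrt{\log N}$ and*

$$k\le c\min\left\{\sqrt{jd/\log N},\ (d/\log N)^{2/3}\right\},$$

*then some encoder recognizes $k$-scenes with the $j$-th max of a random bank of at most $jN$ prompts.*

**Theorem 3.** *Let $\Gamma=(\log N)^C\exp\big(C\sqrt{\log d\,\log\log N}\big)$ for a sufficiently large absolute constant $C$. If*

$$k\le d/\Gamma\qquad\text{and}\qquad j\ge\Gamma\,(1+k^2/d),$$

*then some encoder recognizes $k$-scenes with random banks of exactly $j$ prompts. In particular, it does so with top-$j$ methods.*

**Proposition 1.** *No encoder recognizes $k$-scenes with deterministic banks of $m$ prompts if $k\ge m+\sqrt{2d}+1$. No encoder does so with fixed weighted averages of deterministic banks, of any size, if $k\ge\sqrt{2d}+2$.*

Let $\mathrm{Cap}_j$ be the largest $k$ for which some encoder recognizes $k$-scenes with top-$j$ methods of at most $N^2$ prompts. Define $\mathrm{Cap}^{\max}_j$ in the same way for the $j$-th max.

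**Corollary 1 (rank–capacity law).** *Let $N\le d^{O(1)}$ and $\sigma=c/\sqrt{\log N}$, with $c$ from Theorem 2. As $d\to\infty$, uniformly over $1\le j\le d$,*

$$\mathrm{Cap}_j=\sqrt{jd}\;d^{\pm o(1)}.$$

*If also $j\le(d/\log N)^{1/3}$, then*

$$\left\lfloor c\sqrt{jd/\log N}\right\rfloor\le\mathrm{Cap}^{\max}_j\le\mathrm{Cap}_j\le C\sqrt{jd}\,\log^{3/2}N.$$

### 5.4 Proof of Theorem 1

We first find an object that the others can imitate.

**Lemma 1.** *There is a class $i$ with $a_i=\sum_{l\ne i}\epsilon_lz_la_l$, where $\epsilon_l\in\{\pm1\}$, $z_l\in[0,1]$ and $\sum_lz_l\le\sqrt{2d}$.*

*Proof.* Let $\Pi$ be the orthogonal projector onto the kernel of the matrix formed by the first $2d$ columns of $A$. Its trace is at least $d$, so $\Pi_{ii}\ge\frac12$ for some $i$. The kernel vector $y=\Pi e_i/\Pi_{ii}$ has $y_i=1$ and $\|y\|_2^2=1/\Pi_{ii}\le2$. Set $\epsilon_lz_l=-y_l$ for the other $l\le2d$, and $z_l=0$ for $l>2d$. Then $\|z\|_2\le1$, which gives both bounds. ∎

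Given numbers $v_l\in[-\frac12,\frac12]$ for $l\ne i$, define **twin scenes** by $x_i^+=\frac12$, $x_i^-=0$ and

$$x_l^+=\tfrac12+\max(-v_l,0),\qquad x_l^-=\tfrac12+\max(v_l,0)\qquad\text{if }v_l\ne0.$$

All remaining entries are zero. Each twin has at most $|\operatorname{supp}v|+1$ objects, and

$$Ax^--Ax^+=\sum_{l\ne i}v_la_l-\tfrac12a_i.\tag{4}$$

**Lemma 2.** *If $k\ge2\sqrt{2d}$, there is a random pair of twin $k$-scenes such that, for every $m$ and all $w_1,\dots,w_m$ in the unit ball,*

$$\mathbb E\max_p|\langle w_p,Ax^+-Ax^-\rangle|\le\frac{C\sqrt{d\log(em)}}{k}.$$

*Proof.* Let $R=\lfloor k/(2\sqrt{2d})\rfloor\ge k/(4\sqrt{2d})$. Write $Rz_l=q_l+f_l$ with $q_l\in\{0,\dots,R-1\}$ and $f_l\in[0,1]$. Apply Fact 1 to the vectors $(\epsilon_la_l,1)/\sqrt2$ with $\chi^0_l=2f_l-1$. Put $n_l=q_l+(1+\chi_l)/2\in\{0,\dots,R\}$. Then

$$(Y,Y')=\sum_{l\ne i}(n_l-Rz_l)(\epsilon_la_l,1)\in\mathbb R^d\times\mathbb R$$

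is $\sqrt{20}$-subgaussian.

Since $\mathbb EY'=0$, we have $\mathbb E\sum_ln_l=R\sum_lz_l\le k/2$. By Markov's inequality, the event $\sum_ln_l\le k-1$ has probability at least $\frac12$. Condition on it and form the twins for $v_l=\epsilon_ln_l/(2R)$. They are $k$-scenes, and (4) equals $Y/(2R)$.

Before conditioning, the subgaussian maximal inequality gives $\mathbb E\max_p|\langle w_p,Y\rangle|\le\sqrt{40\log(2m)}$. Conditioning at most doubles this bound. Dividing by $2R$ finishes the proof. ∎

Let $\mathrm{Top}_j(s)$ list the $j$ largest entries of $s$ together with their indices.

**Lemma 3.** *Let $\lambda,\lambda'\in\mathbb R^m$ satisfy $\|\lambda-\lambda'\|_\infty\le\Delta$, and let $g\sim\mathcal N(0,I_m)$. Then*

$$d_{\rm TV}\big(\mathrm{Top}_j(\lambda+g),\mathrm{Top}_j(\lambda'+g)\big)\le0.01+C\Delta\sqrt{j\log(em)}.$$

*Proof.* If $m\le200j$, Pinsker's inequality bounds the distance between the full vectors by $\Delta\sqrt m/2$, which suffices. Otherwise put $X=2\sqrt{\log(em)}\ge2$. We may assume $\Delta\le1/X$, since the claim is trivial for larger $\Delta$.

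Choose $\theta$ with $\sum_p\bar\Phi(\theta-\lambda_p)=200j$, and censor both vectors by replacing each entry $s_p$ with $\max(s_p,\theta)$. Under $\lambda$, the number of entries above $\theta$ has mean $200j$ and variance at most $200j$. By Chebyshev's inequality, it is at least $j$ with probability at least $0.99$. On that event the censored vector determines $\mathrm{Top}_j$. Coupling the censored vectors optimally, it remains to bound their distance by $C\Delta X\sqrt j$.

Fix $p$ and write $y=\theta-\lambda_p$, $\eta=\lambda'_p-\lambda_p$ and $\psi=-\log\Phi$. The Kullback–Leibler divergence between the two censored entries is

$$-\eta\phi(y)+\frac{\eta^2}2\bar\Phi(y)+\Phi(y)\big(\psi(y-\eta)-\psi(y)\big).$$

Since $\psi'=-\phi/\Phi$, the terms linear in $\eta$ cancel. By Taylor's theorem, the divergence is at most

$$\frac{\Delta^2}{2}\big(\bar\Phi(y)+\psi''(y')\big)\qquad\text{for some }y'\text{ with }|y'-y|\le\Delta.$$

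We have $\psi''(u)=\frac{\phi(u)}{\Phi(u)}\big(u+\frac{\phi(u)}{\Phi(u)}\big)\in(0,1)$, and $\psi''(u)\le2(u+1)\phi(u)$ for $u\ge0$.

**Case 1: $y\le1$.** Here $\psi''(y')\le1\le7\bar\Phi(y)$.

**Case 2: $1<y\le X$.** Here $y'>0$ and $\phi(y')\le e^{y\Delta}\phi(y)\le e\phi(y)$. Mills' inequality gives $\phi(y)\le(y+1/y)\bar\Phi(y)$. Hence $\psi''(y')\le CX^2\bar\Phi(y)$.

**Case 3: $y>X$.** The function $(u+1)\phi(u)$ decreases for $u\ge1$, and $y'\ge X-1/X\ge1$. Hence $\psi''(y')\le2e(X+1)\phi(X)\le C/m$.

The entries are independent, so their divergences add. The total is at most $C\Delta^2X^2j$, and Pinsker's inequality completes the proof. ∎

**Theorem 1 (restated).** *Some class and scene distributions, depending only on $A$ and $k$, force (3) for every top-$j$ method.*

*Proof.* If $k<2\sqrt{2d}$, the right side of (3) exceeds one for $C\ge3$. Otherwise let $\mathcal D^\pm$ be the marginals of the twins in Lemma 2.

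Fix the seed. For each twin pair, apply Lemma 3 to the scores divided by $\sigma$, and then average using Lemma 2. The laws of $\mathrm{Top}_j$ under $\mathcal D^+$ and $\mathcal D^-$ are within total variation distance

$$0.01+\frac{C\sqrt{jd}\log(em)}{\sigma k}.$$

If both images were drawn independently from $\mathcal D^-$, the win probability would be at most $\frac12$ by symmetry. This proves (3) for each seed, and hence on average. ∎

*Proof of Proposition 1.* Take $i$ from Lemma 1 and fixed vectors $w_1,\dots,w_m$. The polytope

$$\Big\{\zeta\in[0,1]^{[N]\setminus\{i\}}:\ \sum_l\zeta_l\epsilon_l\langle w_p,a_l\rangle=\langle w_p,a_i\rangle\text{ for all }p\Big\}$$

contains $z$. A vertex minimizing $\sum_l\zeta_l$ has at most $m$ fractional entries and at most $\sqrt{2d}$ entries equal to one. The twins for $v_l=\epsilon_l\zeta_l/2$ therefore have at most $m+\sqrt{2d}+1$ objects. By (4) their scores have the same law, so $\Pr(W)\le\frac12$. A fixed weighted average depends on the scene through one linear functional, so the argument applies to it with $m=1$. ∎

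### 5.5 Proof of Theorem 2

Take $U$ from Fact 2 with $d-1$ rows, and use its columns $u_l$ in Sec. 2. Put $\mu=C_0\sqrt{2\log N/(d-1)}$. The hypotheses give

$$\mu^2k^{3/2}\le\varepsilon,\qquad\mu^2k^2\le\varepsilon j,\tag{5}$$

where $\varepsilon\to0$ as $c\to0$. Since $k\ge1$, they also force $N$ to be large when $c$ is small. We take $c$ small enough for each inequality below.

By Fact 2, the entries of $G$ are at most $\mu$ in absolute value. Its principal submatrices of order at most $2k$ have norm at most $\mu\sqrt k<\frac18$. Also $\eta:=\Pr(|2\sigma g|\ge\frac18)\le N^{-2}$.

**Lemma 4.** *Let $H(x)=\int\Pr(s>0)\,d\nu$ be the expected firing mass. For every $k$-scene, $|H(x)-\beta-x_i|\le0.1$.*

*Proof.* A target prompt fires when $\Lambda+2\sigma g>\theta$. By (2), $\Lambda\in[-\beta,1]$. Given $g$, the firing target mass is $\beta$ plus the value of $\Lambda+2\sigma g$ clipped to $[-\beta,1]$. Its expectation is within $2\sigma\le0.05$ of $\beta+\Lambda$.

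Let $\kappa(u)=\min(u,2)\mathbf 1\{u>\frac14\}$ and $\bar\kappa(u)=\mathbb E\kappa(u+2\sigma g)$. The context prompts contribute $\sum_l\gamma_l\bar\kappa(t_l)$. By (2), it suffices to show

$$2\mu\sum_l|\bar\kappa(t_l)-x_l|\le0.05.\tag{6}$$

Let $S=\operatorname{supp}x$. Every $T\supseteq S$ of size at most $2k$ satisfies

$$\|(t-x)_T\|_2=\|G_{TT}x_T\|_2\le\mu k.$$

Thus $F=\{l\notin S:|t_l|>\frac18\}$ has fewer than $k$ elements. Otherwise, adjoining $k$ of them to $S$ would give a norm above $\sqrt k/8>\mu k$. Take $T=S\cup F$.

**Case 1: $|t_l-x_l|>\frac18$.** Then $l\in T$, and $|\bar\kappa(t_l)-x_l|\le2\le16|t_l-x_l|$.

**Case 2: $x_l=0$ and $|t_l|\le\frac18$.** Then $\kappa(t_l+2\sigma g)=0$ whenever $|2\sigma g|<\frac18$. Hence $\bar\kappa(t_l)\le2\eta$.

**Case 3: $x_l\ge\frac12$ and $|t_l-x_l|\le\frac18$.** Then $l\in T$, and $\kappa(t_l+2\sigma g)=t_l+2\sigma g$ whenever $|2\sigma g|<\frac18$. By the symmetry of $g$, $|\bar\kappa(t_l)-t_l|\le2\eta$.

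Summing over $l$ and applying Cauchy–Schwarz on $T$, the left side of (6) is at most

$$2\mu\big(16\sqrt{2k}\,\mu k+2\eta N\big)\le46\varepsilon+4\mu/N\le0.05.\qquad∎$$

**Theorem 2 (restated).** *Under its hypotheses, this encoder recognizes $k$-scenes with the $j$-th max of at most $jN$ prompts.*

*Proof.* The total mass satisfies $\beta+1\le M\le\beta+1+4\mu N$. Hence Algorithm 1 uses $j\le m\le jN$ prompts.

For a fixed scene, the number of firing prompts is binomial with parameters $m$ and $H(x)/M$. Put $J=0.15j/(\beta+\frac14)$. By Lemma 4, its mean is at least $j+J$ for a positive scene and at most $j-J+1$ for a negative scene. In both cases its variance is at most $6j$.

By Chebyshev's inequality, there is an absolute constant $C_1$ such that $j\ge C_1(\beta+1)^2$ implies

$$\Pr\big(r_j(x^+)\le0\big)\le\tfrac18,\qquad\Pr\big(r_j(x^-)>0\big)\le\tfrac18.$$

A union bound, which remains valid for a shared bank, then gives $\Pr(W)\ge\frac34$. By (5), $(\beta+1)^2\le8\varepsilon j+2$. The condition therefore holds for all $j\ge4C_1$ once $\varepsilon\le1/(16C_1)$.

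If $j<4C_1$, use instead $j$ copies of the prompt $w=(u_i,0)/\sqrt2$, $b=0$. By (5), $|t_i-x_i|\le\mu k\le\frac18$. With probability at least $1-2j\eta\ge\frac34$, all $2j$ noise variables of the two images satisfy $|2\sigma g|<\frac18$. On that event every positive score exceeds every negative score. ∎

### 5.6 Proof of Theorem 3

For larger $k$, the errors in the singleton responses are too large for (6). We instead assign each object to a node of a tree where its salience can be estimated without bias. Each node receives few objects, so sampling nodes gives a small variance.

Let $D=\lfloor\log_2N\rfloor+1$.

**Lemma 5.** *For every positive integer $L$, there are maps $\pi^L_1,\dots,\pi^L_D:[N]\to[L]$ with the following property. For any sets $H_1,\dots,H_D\subseteq[L]$ of size at most $L/4$, fewer than $L$ classes $l$ satisfy $\pi^L_r(l)\in H_r$ for all $r$.*

*Proof.* Choose the maps uniformly at random. A union bound over the sets $H_r$ and over sets of $L$ classes bounds the failure probability by $2^{LD}N^L4^{-LD}<1$. ∎

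**The tree.** Set

$$n=\left\lceil\sqrt{\frac{\log d}{\log(24D)}}\right\rceil,\qquad Q=\lceil k^{1/n}\rceil,\qquad L=12Q,\qquad P=(24D)^n.$$

Since $k\le d$, each of $n$, $L$ and $P$ is at most $24D\exp\sqrt{\log d\,\log(24D)}$. By choosing the constant in $\Gamma$, we may thus assume

$$\Gamma\ge C_2\,nL^3P^3\log^4N\tag{7}$$

for an absolute constant $C_2$ as large as we need.

Each node carries a set of classes, and the root carries $[N]$. A node $v$ of depth less than $n$ has $DL$ children, indexed by $(r,q)\in[D]\times[L]$. Child $(r,q)$ carries the classes $l\in v$ with $\pi_r^L(l)=q$.

A node of depth $h$ has **budget** $K_v=Q^{n-h}\ge1$. Since $Q^n\le2^nk$,

$$\#\{\text{nodes}\}\le\sum_vK_v=Q^n\sum_{h=0}^n(12D)^h\le2Pk.\tag{8}$$

**The encoder.** The *load* of a set of classes is the sum of their saliences. Before scaling, the embedding contains a global block $Ux$, where $U$ comes from Fact 2 with $\lfloor d/2\rfloor$ rows. For every node $v$, it also contains:

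1. The load of $v$.
2. The loads of its $12DK_v$ *cells* $\{l\in v:\pi_r^{12K_v}(l)=q\}$.
3. The *sketch* $U^vx_v$. Here $x_v$ agrees with $x$ on $v$ and vanishes elsewhere, and $U^v$ comes from Fact 2 with $\lceil48C_0^2K_v\log N\rceil$ rows.

By (7), (8) and $k\le d/\Gamma$, the nodes use at most $CPk\log N\le d/2$ coordinates. Unused coordinates are zero.

A class belongs to $D^h$ nodes of depth $h$. Its column therefore has squared norm at most $1+2D^n(D+2)\le E:=5D^{n+1}$. Divide the embedding by $\sqrt E$ to obtain the encoder.

A **reading** of a unit functional of the unscaled embedding is $\sqrt E$ times the average score of $\rho=\lceil CE\log N\rceil$ copies of that prompt, with offset zero. Its error is Gaussian with variance $\tau^2\le1/(C\log N)$. We take this $C$ large.

Let $G=U^\top U-I$. Its diagonal is zero, and Fact 2 bounds its entries by $\mu=C_0\sqrt{2\log N/\lfloor d/2\rfloor}$.

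**Homes and candidate lists.** For the analysis, give every node load and cell load one reading, whether or not the bank includes it. Let $\mathcal E$ be the event that all these readings have error less than $\frac14$. There are at most $d$ of them, so $\Pr(\mathcal E)\ge0.99$.

The root is *light*. Any other node is light if its load reading is at most $K_v$, and *heavy* otherwise.

Each class $l$ walks down from the root. At each step it moves to the light child $(r,\pi_r^L(l))$ with the smallest $r$. It stops when there is no such child, and the node where it stops is its **home**. Let $Z_v$ be the set of classes whose home is $v$. These sets partition $[N]$, and they are empty at heavy nodes.

Let $T_v$ be the set of classes in $v$ whose $D$ cells all have readings above $\frac14$.

**Lemma 6.** *On $\mathcal E$, every light node satisfies*

$$\operatorname{supp}x_v\subseteq T_v,\qquad|T_v|<12K_v,\qquad|Z_v\cap T_v|<L.$$

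*Proof.* A light node has load at most $\frac32K_v$. For the root this follows from $k\le Q^n$. It therefore contains at most $3K_v$ objects.

A cell has load either zero or at least $\frac12$. Its reading thus exceeds $\frac14$ exactly when it is occupied. Each of the $D$ maps has at most $3K_v$ occupied cells, so Lemma 5 gives the first two claims.

At depth $n$, we have $|T_v|<12\le L$. At a smaller depth, each heavy child has load at least $K_v/(2Q)$. For fixed $r$ the children partition $v$, so at most $3Q=L/4$ of them are heavy. A class stops at $v$ only if all $D$ children containing it are heavy. Lemma 5 now gives $|Z_v|<L$. ∎

**The bank and the rule.** Fix the target class $i$. Sample each node independently with probability

$$p=2\cdot10^4\,\mu^2L^2Pk.$$

By (7) and $k\le d/\Gamma$, we have $p\le1$.

The bank reads $t_i=\langle u_i,Ux\rangle$, with result $\hat t_i$. For each sampled node $v$, it reads the cells and the sketch of $v$. It also reads the loads of all children of $v$ and of all children of its ancestors, which number at most $nDL$. A load needed several times is read once. The bank does not depend on the image, and its readings determine $Z_v$ and $T_v$ for every sampled $v$.

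Let $\hat x^v$ be the minimum-norm least-squares fit to the sketch readings using the columns $T_v$ of $U^v$. The fused score is

$$f=\hat t_i-\frac1p\sum_{v\text{ sampled}}Y_v,\qquad Y_v=\sum_{l\in Z_v\cap T_v}G_{il}\,\hat x^v_l.\tag{9}$$

**Lemma 7.** *For every $k$-scene, $\Pr(|f-x_i|\ge\frac14)\le0.02$.*

*Proof.* Condition on node and cell load readings that satisfy $\mathcal E$. This fixes all $Z_v$ and $T_v$. The node sample, the sketch noise and the noise in $\hat t_i$ are independent of these readings.

For a light node, Lemma 6 and Fact 2 show that the Gram matrix of the columns $T_v$ of $U^v$ has eigenvalues at least $\frac12$. Since $T_v\supseteq\operatorname{supp}x_v$, the fit $\hat x^v$ is unbiased on $T_v$, with covariance at most $2\tau^2I$.

Every present object has exactly one home and belongs to that node's candidate list. Therefore

$$\mathbb Ef=t_i-\sum_lG_{il}x_l=x_i.$$

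By Lemma 6, each $Y_v$ has fewer than $L$ terms. Hence

$$\mathbb EY_v^2\le\mu^2L^2+2\tau^2\mu^2L\le3\mu^2L^2.$$

The contributions of different nodes are conditionally independent. By (8),

$$\operatorname{Var}f\le\tau^2+\frac{6\mu^2L^2Pk}{p}=\tau^2+3\cdot10^{-4}\le\frac1{1600}.$$

Chebyshev's inequality bounds the conditional failure probability by $0.01$. Adding $\Pr(\mathcal E^c)$ proves the lemma. ∎

**Theorem 3 (restated).** *If $k\le d/\Gamma$ and $j\ge\Gamma(1+k^2/d)$, this encoder recognizes $k$-scenes with $j$ prompts per class.*

*Proof.* By (8), the expected number of readings is at most

$$1+p\sum_v\big(nDL+CK_v\log N\big)\le1+CnL^3P^2\,\frac{k^2\log^2N}{d}.$$

Each reading takes $\rho\le CP\log^2N$ prompts. By (7), the expected bank size is at most $\Gamma(1+k^2/d)/100\le j/100$.

The bank thus exceeds $j$ prompts with probability at most $0.01$. In that case use any $j$ prompts and output zero. Otherwise pad the bank to size $j$ and output (9).

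By Lemma 7 and a union bound, $f(x^+)>\frac14>f(x^-)$ with probability at least $0.95$. ∎

### 5.7 Proof of Corollary 1

Recognition requires $\Pr(W)\ge\frac34$ for every pair of scenes, and hence for the distributions of Theorem 1. With $m\le N^2$ and $\sigma=c/\sqrt{\log N}$, inequality (3) gives

$$\mathrm{Cap}_j\le C\sqrt{jd}\log^{3/2}N.$$

For $j\le(d/\log N)^{1/3}$, the minimum in Theorem 2 equals its first term. This gives the stated lower bound on $\mathrm{Cap}_j^{\max}$.

For $(d/\log N)^{1/3}<j\le d$, take $k=\lfloor\sqrt{jd}/\Gamma\rfloor$. Since $N\le d^{O(1)}$, we have $\Gamma=d^{o(1)}$. Then $k\le d/\Gamma$, and for large $d$,

$$\Gamma(1+k^2/d)\le\Gamma+j/\Gamma\le j.$$

Theorem 3 gives $\mathrm{Cap}_j\ge k=\sqrt{jd}\,d^{-o(1)}$. ∎
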